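# A quadratic lower bound for strategy-preserving reductions from parity games to simple stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parity games reduce to simple stochastic games by letting each move end the play with a small probability. We determine how many bits the probabilities of a *strategy-preserving* reduction must occupy. In such a reduction, each choice of the parity game occurs once in the stochastic game, and the outcome of every pair of positional strategies is preserved. No locality is assumed: the stochastic game may depend arbitrarily on the parity game, have a different graph, share gadgets, and contain further vertices of both players.

We construct parity games with $O(n)$ edges and at most $d$ priorities, for $8\le d\le n$, on which every strategy-preserving reduction needs $\Omega(nd\log(2n/d))$ bits if probabilities are written in binary, and as many random vertices if it uses fair coins. The bound is tight, and it is quadratic for $d=n$. Hence the near-linear size of the reduction of Chatterjee and Fijalkow, which relies on storing $2^{-j}$ by its exponent, cannot be attained in binary by any strategy-preserving reduction.

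**Keywords.** *Parity games, simple stochastic games, reductions, lower bounds.*

## 1 Introduction

**Parity games and simple stochastic games.** In a parity game, Eve and Adam move a token forever along the edges of a graph, and the least priority that recurs decides the winner. In a simple stochastic game [6], some moves are random, and Eve maximises the probability of reaching a target. The classical reduction from the former to the latter passes through mean-payoff and discounted games [11, 14]. For $n$ vertices, $m$ edges and $d$ priorities, its output has size $O(md\log n)$.

**The size of a reduction.** Chatterjee and Fijalkow [3] gave a direct reduction. Each move to a vertex $v$ may end the play in favour of the player who likes the priority of $v$. The stopping probabilities are numbers $2^{-j}$ with $j=O(n)$. Counting $O(\log n)$ bits for each, they obtain size $O(m\log n)$.

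This count stores the exponent $j$. In binary, which is how the classical route is measured, $2^{-j}$ takes $j$ bits. Producing it with fair coins, as in Condon's model, takes $j$ random vertices, and the number of random vertices governs the running time of several algorithms [9, 10]. In both measures the direct reduction is quadratic on sparse games. We ask whether a better construction has near-linear size.

A lower bound on the precision of the probabilities would not settle this. One chain of $n$ coins produces all of $2^{-1},\dots,2^{-n}$, and all vertices could share it. Section 4.2 shows that $O(n\log n)$ coins are indeed enough to evaluate every simple cycle through the initial vertex.

**Strategy-preserving reductions.** Some restriction is needed, because a reduction that knows the winner can output a single vertex. We use a property that both reductions above have. Every vertex at which a player has a choice appears once in the stochastic game, with the same options. Once these choices are fixed in any way, comparing the value with a threshold tells who wins the resulting play of the parity game.

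We call such a stochastic game a *simulation*. The rest of it is arbitrary. The edge that stands for a move from $u$ to $v$ need not lead anywhere near $v$. Both players may have additional vertices, plays need not stop, and no gap around the threshold is required. The simulation has to be right for one game and one initial vertex only, and it may be found with unlimited computation.

**Our results:** for large $n$ and $8\le d\le n$, we give an explicit parity game with at most $n$ edges and at most $d$ priorities whose simulations all need
$$\Omega\big(nd\log(2n/d)\big)$$
bits of binary probabilities, or as many fair coins (Theorem 3). A tuning of the direct reduction matches this bound. Thus the optimal worst-case binary size of a simulation is $\Theta(m\log n+nd\log(2n/d))$ (Theorem 4).

On sparse games, simulations of binary size $O(m\log n)$ are therefore guaranteed only when $d$ is bounded. For $8\le d\le n^{1-\varepsilon}$, the classical route is optimal among simulations of sparse games, up to a constant factor. The proof also bounds the discount factor of simulations by discounted games of any size, and the weights of simulations by mean-payoff games (Theorem 5). Reductions that duplicate choices, or that preserve only the winner under optimal play, are outside the scope of these bounds.

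## 2 Definitions

Logarithms are in base $2$, and vectors are compared coordinatewise.

**Parity games.** A parity game $G$ is a finite directed graph in which every vertex has a successor, an owner (Eve or Adam) and a priority in $\mathbb N$, together with an initial vertex $s$. Eve wins a play if the least priority seen infinitely often is even.

A *choice vertex* is a vertex with at least two outgoing edges. A *profile* selects one outgoing edge at every choice vertex, so it is a pair of positional strategies. It is *winning* if Eve wins the play from $s$ that it determines.

**Stochastic games.** A stochastic game $H$ is a finite directed graph on a set $S$ of Eve's vertices, Adam's vertices, random vertices and terminals. Only terminals have no successor. A random vertex has a probability distribution on its successors, and a terminal has a payoff in $[0,1]$. A play pays the payoff of the terminal it reaches, and $0$ if it is infinite. Eve maximises the expected payoff and Adam minimises it. We write $\mathrm{val}(H)\in[0,1]^S$ for the vector of values.

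The game is *simple* if its only terminals are $v_{\rm win}$ and $v_{\rm lose}$, with payoffs $1$ and $0$. Other terminals appear only in proofs: to *pin* a vertex at $t$ is to turn it into a terminal with payoff $t$.

The Bellman operator $T:[0,1]^S\to[0,1]^S$ is defined as follows. At a vertex of Eve, a vertex of Adam or a random vertex $v$, the number $T(x)_v$ is respectively the maximum, the minimum or the expectation of $x$ over the successors of $v$. At a terminal it is the payoff. For every constant $c\ge0$,
$$x\le y+c\quad\Longrightarrow\quad T(x)\le T(y)+c. \tag{1}$$

**Theorem 1** (Values of reachability games [4, 6]). *In every stochastic game, both players have positional strategies that are optimal from all vertices. The vector $\mathrm{val}(H)$ is the least fixed point of $T$. In particular, $\mathrm{val}(H)\le x$ whenever $T(x)\le x$.*

General payoffs are covered because a terminal with payoff $t$ behaves like a random vertex that moves to $v_{\rm win}$ with probability $t$ and to $v_{\rm lose}$ otherwise.

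**Size and cost.** The *binary size* of a simple stochastic game is its number of edges times $\log|S|$, plus the total length of its nonzero probabilities. These are written as binary expansions or as fractions of binary integers. We bound a smaller quantity, which is defined for real probabilities too:
$$\mathrm{cost}(H)=\sum_{v\text{ random}}\log\frac1{p_{\min}(v)},$$
where $p_{\min}(v)$ is the least nonzero probability at $v$. A probability $p>0$ takes at least $\log(1/p)$ bits in either notation, so the binary size is at least the cost. If all random vertices are fair coins, the cost is their number.

**Simulations.** A *simulation* of a parity game $G$ is a simple stochastic game $H$, with a vertex $\iota$ and a real threshold $\theta$, that satisfies two conditions.

1. Every choice vertex of $G$ is a vertex of $H$ with the same owner, and its outgoing edges in $H$ are in bijection with its outgoing edges in $G$.
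2. For a profile $\rho$, let $H_\rho$ be obtained from $H$ by keeping, at each choice vertex of $G$, only the edge that corresponds to the selection of $\rho$. Then $\mathrm{val}(H_\rho)_\iota\ge\theta$ if and only if $\rho$ is winning.

A reduction is *strategy-preserving* if it outputs a simulation of its input. By positional determinacy of both games, Eve then wins $G$ if and only if $\mathrm{val}(H)_\iota\ge\theta$. Conversely, condition 2 holds whenever this equivalence survives the deletion of corresponding edges from $G$ and $H$.

## 3 A lower bound for simulations

In this section we construct a game $G_{k,h,q}$, for integers $k\ge1$, $q\ge2$ and odd $h\ge1$, and show that its simulations have cost at least $kh\log q$. The proof has three steps.

- We extract from an arbitrary simulation a system of edge weights, which must decrease exponentially along the game.
- We deduce that the simulation contains $k$ loops, each of which is left with a positive but exponentially small probability.
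- We show that these loops need disjoint sets of random vertices.

**Construction of the parity game.** We first define an undirected graph $K$, whose vertices we call *nodes*. It has disjoint *layers* $L_0,\dots,L_h$.

- The layer $L_0$ consists of the $2k$ ends of $k$ disjoint *rim edges*. For $z\in L_0$, we write $\bar z$ for the other end of its rim edge.
- For $1\le j\le h$, the layer $L_j$ consists of the nodes of a path of $q$ rim edges, with ends $a_j$ and $b_j$.

Outside the layers there are two nodes $a=a_{h+1}$ and $b=b_{h+1}$, and a node $z'$ for each $z\in L_0$. The edges of $K$ and their *levels* are the following.

| Edges | Range | Level |
|---|---|---|
| rim edges of $L_j$ | $0\le j\le h$ | $3j+1$ |
| $c\,a_{j+1}$ | $0\le j\le h,\ c\in L_j$ | $3j+2$ |
| $c\,b_{j+1}$ and $a_{j+1}b_{j+1}$ | $0\le j\le h,\ c\in L_j$ | $3j+3$ |
| $za$ and $zb$ | $z\in L_0$ | $3h+4$ |
| $zz'$ and $bz'$ | $z\in L_0$ | $3h+5$ |

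To obtain $G_{k,h,q}$, take two disjoint copies of $K$. Replace every edge $uv$ by two *arcs* $(u,v)$ and $(v,u)$, and subdivide each arc by a vertex whose priority is the level of $uv$. Add an initial vertex $s$ with an edge to every node. The nodes and $s$ get priority $3h+5$. Owners are assigned arbitrarily.

The choice vertices are $s$ and the nodes. There are $3h+5$ priorities. The graph $K$ has $4k+hq+h+2$ nodes and $13k+3hq+3h+1$ edges, so the game has at most $124(k+hq)$ edges.

**Faces.** We call the following cycles of $K$ *faces*:

- (F1) the triangle $c\,\tilde c\,a_{j+1}$, for each rim edge $c\tilde c$ of $L_j$ and $0\le j\le h$;
- (F2) the triangle $c\,a_{j+1}b_{j+1}$, for $c\in L_j$ and $0\le j\le h$;
- (F3) the rim path of $L_j$ closed by the edge $a_jb_j$, for $1\le j\le h$;
- (F4) the triangle $a\,b\,z$, for $z\in L_0$;
- (F5) the triangle $b\,z\,z'$, for $z\in L_0$.

Each face has a unique edge of least level, its *top edge*, and its other edges have the next level.

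Two distinct faces have at most two common nodes. This is clear for two triangles. The faces (F3) lie in distinct layers, and every other face is a triangle that is not contained in one layer.

**Comparing value vectors.** From now on, we fix a simulation $(H,\iota,\theta)$ of $G_{k,h,q}$. For a move from a choice vertex $u$ to a node $v$, we write $\langle u,v\rangle$ for the vertex of $H$ to which the corresponding edge leads.

A *partial profile* $\pi$ selects edges at some of the choice vertices. We let $H^-_\pi$ be the game in which these selections are imposed and all other choice vertices are given to Adam. We define $H^+_\pi$ likewise, giving them to Eve. A *conflict* of two partial profiles is a vertex where both are defined and they differ.

We know nothing about the graph of $H$. Our tool is the standard maximum principle for monotone nonexpansive operators.

**Property 1.** *Let $x$ be the value vector of a stochastic game with Bellman operator $T$. Let $y\in[0,1]^S$ and $X\subseteq S$ satisfy $T(y)_v\le y_v$ for all $v\notin X$. Then, for all $v\in S$,*
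$$x_v-y_v\le\max\big(\{0\}\cup\{x_u-y_u: u\in X\}\big).$$
*The hypothesis holds in particular if $x$ and $y$ are the value vectors of $H^-_\pi$ and $H^+_{\pi'}$, possibly with some vertices pinned, and $X$ contains all pinned vertices and all conflicts of $\pi$ and $\pi'$.*

*Proof.* Let $c$ be the right-hand side, and let $\tilde x=\min(x,y+c)$. By (1), we have $T(\tilde x)\le T(x)=x$ and $T(\tilde x)\le T(y)+c$. Hence $T(\tilde x)_v\le\tilde x_v$ for $v\notin X$. The same holds for $v\in X$, where $\tilde x_v=x_v$. Theorem 1 gives $x\le\tilde x\le y+c$.

For the last claim, let $T^+$ be the operator of the second game. Consider a choice vertex $v\notin X$. There $T$ takes a minimum or follows one edge, and $T^+$ takes a maximum or follows one edge. If both follow an edge, it is the same edge. Thus $T(y)_v\le T^+(y)_v=y_v$. At the other vertices outside $X$, the two operators agree. ∎

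**Lassos.** A *lasso* is a partial profile that follows a simple path of nodes in one copy of $K$, and then moves from the last node back to an earlier one. It is *even* or *odd* according to the least level on its cycle.

We first pin $s$, so that lassos can be compared without a conflict at the initial vertex. This is the only use of the second copy of $K$.

**Property 2.** *There are a copy of $K$ and a number $\tau\in[0,1]$ with the following property. For an even lasso $A$ and an odd lasso $B$ in this copy, let $x^A$ and $y^B$ be the value vectors of $H^-_A$ and $H^+_B$, both with $s$ pinned at $\tau$.*

1. *If $A$ and $B$ have no conflict, then $x^A\le y^B$.*
2. *If $A$ and $B$ have exactly one conflict $z$, then $x^A_z>y^B_z$, and $x^A_v-x^A_z\le y^B_v-y^B_z$ for all $v\in S$.*

*Proof.* For a lasso $L$ and a node $z$ of $L$, let $L^z$ be $L$ extended by the move from $s$ to $z$.

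If $A$ is even, every profile that extends $A^z$ is winning. An optimal positional strategy of Adam in $H^-_{A^z}$ yields such a profile $\rho$ with $\mathrm{val}(H_\rho)=\mathrm{val}(H^-_{A^z})$. Hence $\mathrm{val}(H^-_{A^z})_\iota\ge\theta$. Symmetrically, $\mathrm{val}(H^+_{B^z})_\iota<\theta$ if $B$ is odd.

For $i\in\{1,2\}$, put
$$\alpha_i=\min_{A,z}\mathrm{val}(H^-_{A^z})_s,\qquad \mu_i=\max_{B,z}\mathrm{val}(H^+_{B^z})_s.$$
Here $A$ and $B$ range over the even and the odd lassos of copy $i$, and $z$ ranges over their nodes.

Take an extended even lasso and an extended odd lasso from different copies. Their only conflict is $s$. The first has the strictly larger value at $\iota$, so by Property 1 it has the strictly larger value at $s$. Thus $\alpha_1>\mu_2$ and $\alpha_2>\mu_1$. Adding these inequalities shows that $\alpha_i>\mu_i$ for some $i$. We choose this copy and $\tau=\mu_i$.

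We claim that, for every common node $z$ of an even lasso $A$ and an odd lasso $B$,
$$x^A_{\langle s,z\rangle}>\tau\ge y^B_{\langle s,z\rangle}.\tag{2}$$
Suppose that $x^A_{\langle s,z\rangle}\le\tau=x^A_s$. Then the operator $T$ of $H^-_{A^z}$ satisfies $T(x^A)\le x^A$. Theorem 1 gives $\alpha_i\le\tau$, a contradiction.

For the other inequality, let $y=\mathrm{val}(H^+_{B^z})$, so that $y_{\langle s,z\rangle}=y_s\le\tau$. The games that define $y^B$ and $y$ differ only at $s$. Property 1 with $X=\{s\}$ gives $y^B_{\langle s,z\rangle}-y_{\langle s,z\rangle}\le\tau-y_s$. This proves (2).

Since $x^A_s=y^B_s$, item 1 follows from Property 1. In item 2, the vector $x^A-y^B$ has a positive coordinate by (2). By Property 1, its largest coordinate is therefore positive and is attained at $z$. ∎

In the rest of the proof, we work in this copy of $K$, and $s$ is always pinned at $\tau$.

**Weights on the edges.** A *test cycle* is a lasso of one of two kinds: a cycle $u\to v\to u$ for an edge $uv$ of $K$, or a face with one of its two orientations.

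Suppose that an even test cycle $A$ and an odd test cycle $B$ both use the arc $(u,v)$. They do not come from the same face, because their parities differ. So $u$ and $v$ are their only common nodes. They agree at $u$. They differ at $v$, since otherwise both would be $u\to v\to u$. Hence $v$ is their only conflict, and Property 2 gives $x^A_u-x^A_v\le y^B_u-y^B_v$.

Let $\beta(u,v)$ be the minimum of $y^B_u-y^B_v$ over the odd test cycles $B$ that use $(u,v)$, or $1$ if there is none. Every even test cycle $A$ and every odd test cycle $B$ that use $(u,v)$ satisfy, respectively,
$$x^A_u-x^A_v\le\beta(u,v)\qquad\text{and}\qquad\beta(u,v)\le y^B_u-y^B_v.\tag{3}$$
For an edge $uv$ of level $\ell$, define
$$w(uv)=(-1)^{\ell}\big(\beta(u,v)+\beta(v,u)\big).$$
Finally, let $M=(2q)^h$.

**Property 3.** *All weights $w(e)$ are nonnegative, and $w(z\bar z)\ge 2M\,w(zz')$ for every $z\in L_0$.*

*Proof.* The differences in (3) sum to zero around a cycle. Hence the sum of $\beta$ is nonnegative along every even test cycle and nonpositive along every odd one. For the cycle $u\to v\to u$, this says that $w(uv)\ge0$.

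Both orientations of a face have the parity of its top edge $e$, and the other edges of the face have the opposite parity. Adding the inequalities for the two orientations shows that $w(e)$ is at least the sum of the weights of these other edges.

By (F1) and (F2), each rim edge of $L_j$ has weight at least $2w(a_{j+1}b_{j+1})$. By (F3), it follows that $w(a_jb_j)\ge2q\,w(a_{j+1}b_{j+1})$ for $1\le j\le h$. Using (F4) and (F5) for the last two steps,
$$w(z\bar z)\ge2w(a_1b_1)\ge2M\,w(ab)\ge2M\,w(bz)\ge2M\,w(zz').\qquad∎$$

**Slow loops.** For $z\in L_0$, consider the lassos
$$A_z:\ \bar z\to z\to z'\to z,\qquad B_z:\ z\to z'\to b\to z,\qquad C_z:\ z\to b\to z'\to z.$$
Since $h$ is odd, $A_z$ is even, while $B_z$ and $C_z$ are odd. The only odd test cycle that uses $(z,z')$ is $B_z$, and the only one that uses $(z',z)$ is $C_z$. Therefore
$$\beta(z,z')=y^{B_z}_z-y^{B_z}_{z'},\qquad \beta(z',z)=y^{C_z}_{z'}-y^{C_z}_z,\qquad w(zz')=\beta(z,z')+\beta(z',z).\tag{4}$$
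Put
$$\mathrm{lo}(z)=\max\big(y^{B_z}_z,\,y^{C_z}_z\big),\qquad \mathrm{hi}(z)=x^{A_z}_z.$$

**Property 4.** *Every rim edge of $L_0$ has an end $z$ with $\mathrm{hi}(z)-\mathrm{lo}(z)>M\,w(zz')$.*

The idea is that the light loop $z\to z'\to z$ must outweigh the heavy odd edge by which $A_z$ enters it. To do so, it has to move the value of $z$ by much more than its own weight.

*Proof.* The only conflict of $A_z$ with $B_{\bar z}$, and with $C_{\bar z}$, is $\bar z$. Property 2 gives $x^{A_z}_{\bar z}>\mathrm{lo}(\bar z)$.

The odd test cycles that use $(\bar z,z)$ are $\bar z\to z\to\bar z$ and $\bar z\to z\to a_1\to\bar z$. The only conflict of either with $A_z$ is $z$. Property 2 gives $x^{A_z}_{\bar z}-x^{A_z}_z\le\beta(\bar z,z)$. Hence
$$\mathrm{hi}(z)-\mathrm{lo}(\bar z)>-\beta(\bar z,z).$$
Add the same inequality with $z$ and $\bar z$ exchanged. As $z\bar z$ has level $1$, we get
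$$\big(\mathrm{hi}(z)-\mathrm{lo}(z)\big)+\big(\mathrm{hi}(\bar z)-\mathrm{lo}(\bar z)\big)>w(z\bar z).$$
One of the two terms exceeds $w(z\bar z)/2$, and Property 3 completes the proof. ∎

Choose such an end on each rim edge of $L_0$, and call these nodes $z_1,\dots,z_k$. Define
$$I_i=[\mathrm{lo}(z_i),\mathrm{hi}(z_i)),\qquad \varepsilon_i=w(z_iz_i'),\qquad r_i=\langle z_i,z_i'\rangle.$$
Each interval $I_i$ has length $|I_i|>M\varepsilon_i\ge0$.

The lassos $A_{z_1},\dots,A_{z_k}$ have no common nodes, so their union is a partial profile $\pi$. For $t$ in the box $I=I_1\times\dots\times I_k$, let $H(t)$ be $H^-_\pi$ with $s$ pinned at $\tau$ and each $z_i$ pinned at $t_i$. Let $f_i(t)$ be the value of $r_i$ in $H(t)$.

**Property 5.** *For all $t\in I$ and all $i$, we have $t_i<f_i(t)\le t_i+\varepsilon_i$.*

Thus one turn of the $i$-th loop raises the value by a small positive amount, wherever the other loops stand in their intervals.

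*Proof.* Write $x=\mathrm{val}(H(t))$, $z=z_i$, $A=A_z$, $B=B_z$ and $C=C_z$. For $j\ne i$, the lasso $A$ has no common node with $B_{z_j}$, and $A_{z_j}$ has no common node with $B$ or $C$. Item 1 of Property 2 gives
$$x^A_{z_j}\le\mathrm{lo}(z_j)\le t_j\le\mathrm{hi}(z_j)\le\min\big(y^B_{z_j},y^C_{z_j}\big)\qquad(j\ne i).\tag{5}$$

*Lower bound.* Suppose that $x_{r_i}\le t_i$. Let $T$ be the operator of the game that defines $x^A$. Then $T(x)_v\le x_v$ for all $v\notin\{z_j:j\neq i\}$. At $z$, this is the supposition. At $\bar z_j$ and $z_j'$ for $j\neq i$, the operator $T$ takes a minimum, whereas $H(t)$ follows one edge. At all remaining vertices the two games agree. Property 1 and (5) give $x^A\le x$. At $z$ this reads $\mathrm{hi}(z)\le t_i$, which contradicts $t_i\in I_i$.

*Upper bound.* The only conflict of $\pi$ and $C$ is $z$. Apply Property 1 to $x$ and $y^C$ with $X=\{s,z_1,\dots,z_k\}$. By (5), and because $t_i\ge\mathrm{lo}(z)\ge y^C_z$, we obtain $x_{z'}-y^C_{z'}\le t_i-y^C_z$. By (4), this is
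$$x_{z'}\le t_i+\beta(z',z).$$

The only conflict of $\pi$ and $B$ is $z'$. Apply Property 1 to $x$ and $y^B$ with $X=\{s,z_1,\dots,z_k,z'\}$. By (5), and because $t_i\ge y^B_z$,
$$x_{r_i}-y^B_{r_i}\le\max\big(t_i-y^B_z,\ x_{z'}-y^B_{z'}\big).$$
Since $B$ moves from $z$ to $z'$, we have $y^B_{r_i}=y^B_z$. Using (4) again,
$$x_{r_i}\le\max\big(t_i,\ x_{z'}+\beta(z,z')\big)\le t_i+\varepsilon_i.\qquad∎$$

**Counting the random vertices.** The games $H(t)$ differ only in their payoffs. A pair $\xi$ of positional strategies turns them into one Markov chain. Let $\gamma_i(\xi)$ be the probability that this chain, started at $r_i$, does not end at $z_i$.

**Property 6.** *There is a pair $\xi$ such that $\gamma_i(\xi)>0$ for all $i$, and $\prod_{i=1}^k\gamma_i(\xi)\le M^{-k}$.*

*Proof.* The expected payoff from $r_i$ under $\xi$ is an affine function $\varphi_{i,\xi}$ of $t$, in which $t_i$ has coefficient $1-\gamma_i(\xi)$. By Theorem 1, $f_i$ is a maximum of minima of these finitely many functions. In particular, it is Lipschitz.

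Call an interior point $t$ of $I$ *generic* if distinct functions among the $\varphi_{i,\xi}$ take distinct values at $t$. Almost every point of $I$ is generic. For generic $t$, let $\xi(t)$ be a pair that is optimal in $H(t)$ from all vertices. By continuity, $f_i=\varphi_{i,\xi(t)}$ in a neighbourhood of $t$. Hence
$$\gamma_i(\xi(t))=-\frac{\partial}{\partial t_i}\big(f_i(t)-t_i\big).$$

By Property 5, $f_i(t)-t_i$ takes its values in $(0,\varepsilon_i]$. Integrating first over $t_i$ shows that the mean of $\gamma_i(\xi(t))$ over $I$ is at most $\varepsilon_i/|I_i|<1/M$. So some generic $t$ satisfies $\sum_i\gamma_i(\xi(t))\le k/M$. The inequality of arithmetic and geometric means gives the bound on the product.

Finally, $\gamma_i(\xi(t))=0$ would imply $f_i(t)=t_i$, contrary to Property 5. ∎

**Property 7.** *If $\gamma_i(\xi)>0$ for all $i$, then $\mathrm{cost}(H)\ge\sum_{i=1}^k\big(\log(1/\gamma_i(\xi))-1\big)$.*

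This is the point at which sharing is ruled out: from any vertex, at most one of the terminals $z_i$ is reached with probability above one half.

*Proof.* Let $U_i$ be the set of vertices from which the chain ends at $z_i$ with probability greater than $1/2$. These sets are pairwise disjoint. Let $c_i$ be the contribution of the random vertices of $U_i$ to $\mathrm{cost}(H)$. It suffices to show that $\gamma_i(\xi)\ge2^{-c_i-1}$.

The chain is finite and $\gamma_i(\xi)>0$. So from $r_i$ it can reach a vertex from which $z_i$ is unreachable, and such a vertex is not in $U_i$. Take a shortest path of positive probability from $r_i$ to a vertex outside $U_i$; it may be empty. Its vertices are distinct, and all but the last lie in $U_i$. It is therefore followed with probability at least $2^{-c_i}$. From its last vertex, the chain misses $z_i$ with probability at least $1/2$. ∎

Properties 6 and 7 give $\mathrm{cost}(H)\ge k(\log M-1)=k(h\log q+h-1)$. We have proved the following.

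**Theorem 2.** *Let $k\ge1$, $q\ge2$, and let $h\ge1$ be odd. For any assignment of the vertices of $G_{k,h,q}$ to the players, every simulation of $G_{k,h,q}$ has cost at least $kh\log q$.*

**Choice of the parameters.** Let $n\ge496$ and $8\le d\le n$. Put $k=\lfloor n/248\rfloor\ge2$. Let $h$ be the largest odd integer not exceeding $\min((d-5)/3,\,k/2)$, and let $q=\lfloor k/h\rfloor\ge2$.

The game $G_{k,h,q}$ has at most $248k\le n$ edges, hence at most $n$ vertices, and it has at most $d$ priorities. Moreover $k=\Theta(n)$, $h=\Theta(d)$ and $q=\Theta(n/d)$. Since $q\ge2$, we have $\log q=\Omega(\log(2n/d))$.

**Theorem 3.** *For $n\ge496$ and $8\le d\le n$, there is a parity game with at most $n$ vertices, at most $n$ edges and at most $d$ priorities, all of whose simulations have cost $\Omega(nd\log(2n/d))$. The same bound holds for their binary size and, if they use only fair coins, for their number of random vertices. For $d=n$ the bound is $\Omega(n^2)$.*

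## 4 The size of reductions from parity games

We now relate the lower bound to earlier work. The use of stopping probabilities ordered by priority appears in [1, 3]. Berthon, Katoen and Zhou [2] extended the gadget of [3] to stochastic parity games, with a polynomial upper bound in binary encoding.

The closest lower bounds that we know fix the shape of the target game. Loho, Maat and Skomra [13] study integer weights that realise prescribed signs on the cycles of a given graph, and show that exponentially large weights can be necessary. The growth in Property 3 is a phenomenon of that kind. Here, however, the weights must first be extracted from an unknown game, and their growth alone does not bound its size. The thresholds on discount factors in [8, 14] concern discounting a given arena. The universal-tree bound of Czerwiński et al. [7] concerns products with separating automata, which duplicate choices and use no randomness, so it is incomparable with ours.

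Polynomial-time algorithms for parity games have recently been announced; see [5] and the references there. They do not affect our bounds, which put no limit on the time spent constructing a simulation.

The first subsection shows that Theorem 3 is tight. The second shows what shared gadgets can achieve, and the third treats other target games.

### 4.1 A matching reduction

We use the gadget and the lasso argument of [3], with two changes. There is one random vertex per vertex instead of one per edge. Also, the probabilities take account of the number of vertices of each priority, as the counters of [12] do.

**Transition probabilities.** Let the priorities be $p_1<\dots<p_d$, and let $n_j\ge1$ vertices have priority $p_j$. For $0\le j\le d$, put
$$\ell_j=\sum_{i=1}^j\big(3+\lceil\log n_i\rceil\big),\qquad P_j=2^{-\ell_j}.$$
Then $n_jP_j\le P_{j-1}/8$ for $j\ge1$. Summing a geometric series gives
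$$\sum_{i>j}n_iP_i\le P_j/7\qquad(0\le j\le d).\tag{6}$$
By concavity of the logarithm, $\ell_d\le d(4+\log(n/d))$. This bound increases with $d$ for $d\le n$.

For each vertex $v$ of priority $p_j$, add a random vertex $\hat v$ and redirect to it all edges that enter $v$. With probability $P_j$, the vertex $\hat v$ moves to $v_{\rm win}$ if $p_j$ is even and to $v_{\rm lose}$ if $p_j$ is odd. Otherwise it moves to $v$. Take $\iota=s$ and $\theta=1/2$.

**Correctness.** Fix a profile, and let $v$ be a vertex of least priority $p_j$ on the cycle of its play. Before its first visit to $\hat v$, the play meets each random vertex at most once. By (6) with index $0$, it reaches $\hat v$ with probability at least $6/7$.

Each turn of the cycle from $\hat v$ ends at the winner's terminal with probability at least $P_j$. By (6), it ends at the other terminal with probability at most $P_j/7$. So the winner's terminal is reached with probability at least $\frac67\cdot\frac78=\frac34$, and the game is a simulation.

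**Size of the simulation.** The binary size is $O(m\log n+n\ell_d)$. Replacing each $\hat v$ by a chain of $\ell_j$ fair coins gives a simulation with at most $n\ell_d$ random vertices.

The term $m\log n$ is also necessary. For $n\le m\le n^2$, every simulation of a game on the complete graph with $\lfloor\sqrt m\rfloor$ vertices has $\Omega(m)$ edges and $\Omega(\sqrt n)$ vertices. Together with Theorem 3, this gives the following result.

**Theorem 4.** *Let $n\ge496$, $n\le m\le n^2$ and $8\le d\le n$. In the worst case over parity games with at most $n$ vertices, at most $m$ edges and at most $d$ priorities:*

1. *the least binary size of a simulation is $\Theta\big(m\log n+nd\log(2n/d)\big)$;*
2. *the least number of random vertices of a simulation with fair coins is $\Theta\big(nd\log(2n/d)\big)$.*

For $m\ge nd$, the size $O(m\log n)$ of [3] can thus be attained in binary. For $m=O(n)$, simulations attain it in the worst case only if $d$ is bounded. For $m=O(n)$ and $8\le d\le n^{1-\varepsilon}$, with $\varepsilon>0$ fixed, the optimum is $\Theta(md\log n)$. This is the size given by the classical route.

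### 4.2 Sharing the small probabilities

The proof of Property 4 uses plays that cross a heavy edge before they enter their cycle. If such initial paths are ignored, exponentially separated weights can be shared cheaply.

**Property 8.** *For every parity game with $n$ vertices, there is a simple stochastic game with $O(n\log n)$ fair coins that satisfies the definition of a simulation for all profiles whose play returns to $s$.*

*Proof.* List the vertices as $v_1,\dots,v_n$ by nondecreasing priority. Let $g$ be a coin between $v_{\rm win}$ and $v_{\rm lose}$. Put $g^+_0=v_{\rm win}$ and $g^-_0=v_{\rm lose}$. For $0\le j<2n$, let $g^\pm_{j+1}$ be a coin between $g^\pm_j$ and $g$. The value of $g^\pm_j$ is $\frac12\pm2^{-j-1}$.

Let $\eta=2^{-\lceil\log 2n\rceil}$. Redirect the edges that enter $v_j$ to a chain of $\lceil\log2n\rceil$ coins. With probability $\eta$, this chain leads to $g^+_{2j}$ if the priority of $v_j$ is even, and to $g^-_{2j}$ if it is odd. Otherwise it leads to $v_j$. Take $\iota=s$ and $\theta=1/2$.

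Suppose that the play of a profile leaves $s$ and follows the simple cycle $v_{j_1},\dots,v_{j_\ell}=s$. The value of $s$ minus $1/2$ is then a positive multiple of
$$\sum_{i=1}^{\ell}\pm(1-\eta)^{i-1}4^{-j_i},$$
where the signs are given by the priorities. Let $j$ be the least of the indices $j_i$. Since $(1-\eta)^n\ge1/2$, its term has absolute value at least $4^{-j}/2$. The other terms total at most $4^{-j}/3$ in absolute value. So the sum is positive if the least priority on the cycle is even, and negative otherwise. ∎

### 4.3 Discounted and mean-payoff targets

The definition of a simulation makes sense for any kind of game with real values. Consider games with rewards on the edges and no terminals. If a play has rewards $R_0,R_1,\dots$, its discounted payoff is $(1-\lambda)\sum_i\lambda^iR_i$, where $0<\lambda<1$. Its mean payoff is the lower limit of the averages of the $R_i$.

**Discounted games.** Suppose that a turn-based discounted game, possibly stochastic, simulates $G_{k,h,q}$. An increasing affine change of the rewards and of the threshold puts the rewards in $[0,1]$. Following [14], place a random vertex on each edge. If the edge has reward $R$, this vertex moves to $v_{\rm win}$ with probability $(1-\lambda)R$, moves to $v_{\rm lose}$ with probability $(1-\lambda)(1-R)$, and continues along the edge otherwise.

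The values are unchanged under every profile, so we obtain a simulation by a simple stochastic game. In it, each vertex $r_i$ moves to $v_{\rm win}$ or $v_{\rm lose}$ with probability $1-\lambda$. Hence $\gamma_i(\xi)\ge1-\lambda$ for all $i$ and $\xi$, and Property 6 gives $1-\lambda\le1/M$.

**Mean-payoff games.** Suppose that a deterministic mean-payoff game simulates $G_{k,h,q}$ with threshold $0$. Let it have $N$ vertices and integer rewards in $[-W,W]$, where $W\ge1$. Under any profile, its values are means of simple cycles, so a negative value is at most $-1/N$.

The discounted and mean-payoff values of such a game differ by at most $2NW(1-\lambda)$ [14, Section 5]. For $1-\lambda=1/(6N^2W)$, this difference is at most $1/(3N)$. The discounted game is then a simulation with threshold $-1/(2N)$, and the previous bound applies.

**Theorem 5.** *Let $k\ge1$, $q\ge2$, and let $h\ge1$ be odd.*

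1. *Every turn-based discounted game that simulates $G_{k,h,q}$ has $1-\lambda\le(2q)^{-h}$, whatever its number of vertices and its real rewards.*
2. *Every deterministic mean-payoff game that simulates $G_{k,h,q}$ with threshold $0$, using $N$ vertices and integer rewards in $[-W,W]$ with $W\ge1$, has $6N^2W\ge(2q)^h$.*

For the games of Theorem 3, we have $(2q)^h=(2n/d)^{\Omega(d)}$.

**Open questions.** Our games have vertices of large out-degree, and we have not proved the lower bound for games of out-degree two. The proof also uses that each choice occurs once: if a choice has several copies, Property 1 does not say at which copy the maximum is attained. We do not know whether a reduction that duplicates choices, and stays correct under deletion of edges, can have subquadratic binary size on all sparse parity games.
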